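# Sharp Minimax Asymptotics for Estimating a Distribution from $n$ Independently Randomized Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomizing each bit of a response separately is an easy way to collect sensitive data, but it makes the joint distribution hard to recover. Matrix inversion loses a factor in sample size that is exponential in the number $n$ of bits. Biased estimators are known to need only $\exp(\Theta(n^{1/3}\ln^{2/3}(1/\delta)))$ responses for error $\delta$ in every cell, which determines the sample size only up to a power. We determine this power. Fix any informative, differentially private bit randomizer with finitely many outputs, and any $\ell_p$ loss with $1<p\le\infty$. If $\delta\to0$ and $\ln(1/\delta)=o(n)$, the number $m$ of responses that is necessary and sufficient for error $\delta$ satisfies
$$\ln m=(\kappa+o(1))\big(\mu n\ln^2(1/\delta)\big)^{1/3}.$$
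Here $\mu$ is a reciprocal chi-square divergence of the randomizer. The constant $\kappa$ depends on neither the randomizer nor $p$. It is given by a planar obstacle problem and lies between $3.69$ and $3.85$. For the maximum cell error we also find the limit of the minimax error when $\ln m$ is proportional to $n^{1/3}$ and, for symmetric bit flips, its exact exponent when $\ln m$ is proportional to $n$.

## 1 Introduction

In a randomized response survey, each participant perturbs an answer before handing it over (Warner 1965). When the answer consists of $n$ bits, the easiest design perturbs all bits independently and in the same way. Google's Rappor does this (Erlingsson, Pihur, and Korolova 2014), and the design remains available when bits arrive one at a time or belong to different parties.

Vinterbo (2018) analyzed the case where each bit is kept with probability $a$ and flipped otherwise. He inverted the matrix of this randomizer by a short Kronecker recursion. With $m$ responses, the resulting unbiased estimator of the population distribution $\pi$ has mean squared error
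$$\frac{(1+2\mu)^n-\pi^T\pi}{m},\qquad \mu=\frac{a(1-a)}{(2a-1)^2}.$$
He proposed using this loss to decide how many bits can be studied jointly. That decision, however, depends on the error of the best estimator, which can be far smaller.

As an example, suppose we want the probability of the all-zero string. Let $|x|$ be the number of ones in $x$. For complex $z$ with $|z|\le1$, the quantity $z^{|x|}$ has an unbiased estimator with second moment at most $(1+\mu|1-z|^2)^n$. The probability we want is the mean of $z^{|x|}$ at $z=0$, where this moment is exponentially large. Near $z=1$ the moment is small, so we can estimate there and extrapolate to $z=0$ at the price of a bias. Polyanskiy, Suresh, and Wu (2017) and De, O'Donnell, and Servedio (2017) used complex analysis of this kind to find the order of magnitude of $\ln m$. Their upper and lower bounds on $m$ itself differ by an unspecified power.

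We close this gap by solving the extrapolation problem to first order and showing that no estimator does better. The solution is the same for a single cell as for the whole distribution under any $\ell_p$ loss with $p>1$, and the randomizer enters through one number only.

### 1.1 Contributions in Detail

Fix a bit randomizer with finitely many outputs whose two output distributions are distinct and strictly positive. Let $\mu$ be the reciprocal of the smaller of the two chi-square divergences between them. Write $\mathcal E_p$ for the minimax root mean square $\ell_p$ error over all distributions on $n$ bits, and put
$$\lambda=\Big(\frac{\ln^3m}{\mu n}\Big)^{1/2}.$$
As $n\to\infty$, we obtain

- the law $\mathcal E_p=\exp(-(\gamma+o(1))\lambda)$ for each fixed $p\in(1,\infty]$, when $\lambda\to\infty$ and $\ln m=o(n)$ (Theorem 4.6), and hence the sample size in the abstract with $\kappa=\gamma^{-2/3}$ (Corollary 1),
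- a description of the universal constant $\gamma$ by an obstacle problem, with $5/(12\pi)\le\gamma\le9/64$ (Proposition 4.1),
- convergence of $\mathcal E_\infty$ itself to a universal curve when $\lambda$ has a finite limit (Theorem 4.7),
- for symmetric bit flips and exponentially large $m$, the exact exponent of $\mathcal E_\infty$, with a threshold that separates the sample sizes at which matrix inversion has the optimal exponent for a cell from those at which it does not (Theorem 4.8).

For symmetric bit flips and $p=\infty$, one simple algorithm attains all of these (Section 4.3).

The results are asymptotic, with the randomizer held fixed. The constant, the curve and the exponent are characterized by extremal problems, and we do not have closed forms for them. We make no claim of computational efficiency for $p<\infty$.

## 2 Related Work

In learning theory, our problem is called noisy population recovery (Dvir et al. 2012; Wigderson and Yehudayoff 2012). Polynomially many responses suffice if $\pi$ has small support (De, Saks, and Tang 2016). We assume nothing about $\pi$.

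The closest work is that of Polyanskiy, Suresh, and Wu (2017). For symmetric flips and $\delta<1/3$, they place the sample size for one cell between
$$\min\Big\{e^{c_1(2a-1)^2n},\ e^{c_1(\mu n\ln^2(1/\delta))^{1/3}}\Big\}\quad\text{and}\quad e^{c_2(\mu n\ln^2(1/\delta))^{1/3}}$$
for universal constants $c_1,c_2$. De, O'Donnell, and Servedio (2017) found the same order independently. We take from these papers, and from Moitra and Saks (2013), the use of generating functions and of estimators that weight a response by its Hamming distance from the cell.

Both 2017 papers compare output distributions in total variation. A distance $t$ in total variation places the sample size only between $1/t$ and $1/t^2$, so this comparison cannot identify the power. The generating function also matters inside the unit disk. Jensen's inequality on the unit circle alone would give $(3\pi)^{2/3}\approx4.46$ in place of $\kappa$.

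The duality between linear estimators and two-point lower bounds goes back at least to Donoho and Liu (1991). Polyanskiy and Wu (2019) show that a chi-square modulus of continuity determines the risk for a linear functional up to constant factors. Our results for a single cell can be read as an asymptotic evaluation of that modulus.

Several other tools are classical. Extremal subharmonic functions and their approximation by polynomials belong to weighted potential theory (Saff and Totik 1997). The approximation step in Proposition 4.2 is familiar from the study of ideals in algebras of analytic functions (Kahane 1973). The majority rule in Lemma 4.5 is that of the halving algorithm (Littlestone 1988), and a related rule underlies the partial identifiers of Wigderson and Yehudayoff (2012).

## 3 Randomizing Mechanisms

### 3.1 Bit Randomizers and Minimax Error

Let $\mathbb B=\{0,1\}$ and let $\oplus$ denote exclusive or. A bit randomizer maps $b\in\mathbb B$ to a sample from a distribution $W_b$ on a finite set $\mathcal Y$. We assume throughout that $W_0\ne W_1$ and that both are strictly positive. After unused outputs are removed, this says that the randomizer is informative and differentially private. Define
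$$\mu_b=\Big(\sum_{r\in\mathcal Y}\frac{(W_{1-b}(r)-W_b(r))^2}{W_b(r)}\Big)^{-1},\qquad\mu=\max(\mu_0,\mu_1).$$
By renaming the inputs we may assume that $\mu=\mu_0$. Following Vinterbo (2018), we call the randomizer *bisymmetric* if it keeps the bit with probability $a$ and flips it otherwise. In that case $\mu_0=\mu_1=a(1-a)/(2a-1)^2$.

Each of $m$ respondents independently draws $x\in\mathbb B^n$ from $\pi$ and randomizes its bits independently. A response has distribution $C\pi$, where $C$ is the $n$-fold Kronecker power of the matrix with columns $W_0,W_1$. The minimax error is
$$\mathcal E_p=\mathcal E_p(n,m)=\inf_{\hat\pi}\sup_\pi\big(\operatorname E\|\hat\pi-\pi\|_p^2\big)^{1/2},$$
where $\hat\pi$ ranges over all real-vector-valued functions of the responses. The case $p=2$ is the criterion used by Vinterbo (2018). For a specified $k$-way marginal of a longer response, the minimax error is $\mathcal E_p(k,m)$, since the other bits can be ignored and might be constant.

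### 3.2 Randomizers and Power Series

Put $\xi_b(r)=\mu_b(W_{1-b}(r)/W_b(r)-1)$. Under $W_b$, this statistic has mean $0$ and variance $\mu_b$. Under $W_{1-b}$, it has mean $1$ and variance at most some constant $v$. For $y\in\mathbb B^n$ and $z\in\mathbb C$, let
$$g_{y,z}(r)=\prod_{i=1}^n\big(1-(1-z)\xi_{y_i}(r_i)\big).$$
On input $x$, factor $i$ has second moment at most $1+\mu|1-z|^2$ if $x_i=y_i$, and at most $|z|^2+v|1-z|^2$ otherwise. Let $\mathbb D$ be the open unit disk and let $\Gamma=\{z\in\mathbb D:|z|^2+v|1-z|^2\le1\}$. Then
$$\operatorname E g_{y,z}=z^{|x\oplus y|},\qquad \operatorname E|g_{y,z}|^2\le e^{\mu n|1-z|^2}\quad(z\in\Gamma).\tag{1}$$

The next lemma shows that these statistics capture essentially all that the responses reveal about a cell. For $H(z)=\sum_jh_jz^j$, write $\|H\|_1=\sum_j|h_j|$. Let
$$Q(z)=\max\big\{1+\mu_0|1-z|^2,\ |z|^2+\mu_1|1-z|^2\big\}.$$

**Lemma 3.1.** *Let $H$ be a real polynomial of degree at most $n$ with $H(1)=0$ and $\|H\|_1\le1$. Suppose that*
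$$|H(z)|^2\le m^{-1}(n+1)^{-3|\mathcal Y|-2}\,Q(z)^n\qquad\text{for all }z\in\mathbb C.$$
*Then every estimator of $\pi(0^n)$ from $m$ responses has worst-case mean absolute error at least $(1-o(1))|H(0)|$.*

All our lower bounds come from this lemma, so they hold already for one specified cell.

## 4 The Minimax Error of Bitwise Independent Randomizers

### 4.1 Two Extremal Problems

Let $U$ be the largest subharmonic function on the half-plane $\operatorname{Re}s>0$ such that
$$U(s)\le\min\{0,\ |s|^2-1\}.\tag{2}$$
It exists because the obstacle on the right is continuous. The half-plane is a magnified picture of $\mathbb D$ near $z=1$. The bound $0$ reflects that probabilities sum to one, and the bound $|s|^2-1$ reflects (1).

**Proposition 4.1.** *There is a constant $\gamma$ such that $U(s)=-4\gamma\operatorname{Re}(1/s)+O(|s|^{-2})$ as $s\to\infty$. It satisfies*
$$\frac5{12\pi}\le\gamma\le\frac9{64}.$$
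*In particular, $\kappa=\gamma^{-2/3}$ lies between $3.69$ and $3.85$.*

For $t\ge0$, let $S_t(z)=\exp(-t\frac{1+z}{1-z})$ and $F_t(z)=(1-z)^2S_t(z)$. Define
$$\omega(t)=\sup\big\{H(0):\ \|H\|_1\le1,\ H(1)=0,\ |H|\le|S_t|\text{ on }\mathbb D\big\},$$
where $H$ ranges over real power series.

**Proposition 4.2.** *The function $\omega$ is positive, continuous and nonincreasing, with $\omega(0)=1/2$ and $\omega(t)\le e^{-t}$. Moreover, with $P$ ranging over nonzero real polynomials,*
$$\omega(t)=\sup_P\frac{P(0)F_t(0)}{\|PF_t\|_1}.\tag{3}$$

We now connect these problems to finite $n$. Given a sequence $R=R_n>0$, which will be close to $\ln m$, put
$$w=\Big(\frac R{\mu n}\Big)^{1/2},\qquad V(z)=e^{-R/2+\mu n|1-z|^2/2},\qquad\Lambda(z)=\frac{|1-z|}{1-|z|}.$$
If $R=\ln m$, then $Rw=\lambda$. The first lemma bounds the error of extrapolation, and the second shows that the bound is attained.

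**Lemma 4.3.** *Suppose that $w\to0$, and that $G=G_n\ge0$ satisfies $G\ln(1/w)=O(Rw)$. Let $\Phi_n$ be polynomials with $|\Phi_n|\le\Lambda^G$ on $\mathbb D$ and $|\Phi_n|\le V$ on $\Gamma$. Then, for each fixed $z\in\mathbb D$,*
$$\limsup_{n\to\infty}\frac{\ln|\Phi_n(z)|}{Rw}\le-\gamma\operatorname{Re}\frac{1+z}{1-z}.$$

**Lemma 4.4.** *For each $\eta\in(0,1/20)$ there is a $\gamma'\in(0,\gamma+\eta]$ with the following property. Fix a real polynomial $P$, and suppose that $w\to0$ while $Rw$ is bounded away from zero. Then for large $n$ there are real polynomials $H_n$ of degree at most $n$ such that $H_n(1)=0$,*
$$|H_n|^2\le e^{-(1-12\eta)R}Q^n\ \text{ on }\mathbb C,\qquad\|H_n\|_1=O(Rw),\qquad H_n(0)=P(0)e^{-(\gamma'+o(1))Rw}.$$
*If $Rw\to\lambda_0<\infty$, then also $\|H_n-PF_{\gamma'\lambda_0}\|_1\to0$.*

For losses other than the maximum error, we need the total probability of many cells. Adding $K$ separate estimates would multiply the bias by $K$ and change the constant. The following lemma avoids this.

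**Lemma 4.5.** *Let $A\subseteq\mathbb B^n$ have at most $K$ elements, let $0<\beta<1/2$, and put $G=\ln K/\ln(1/\beta)$. There are statistics $g_{A,z}$ whose mean on input $x$ is a polynomial $\Phi_x(z)$ of degree at most $n$, such that*

a. *$\Phi_x(0)=\mathbf 1[x\in A]$,*

b. *$|\Phi_x|\le\Lambda^G$ on $\mathbb D$, and*

c. *$(\operatorname E|g_{A,z}|^2)^{1/2}\le K^{c/\beta}e^{\mu n|1-z|^2/2}$ for $z\in\Gamma$, where $c$ depends only on the randomizer.*

### 4.2 Three Ranges of Sample Size

Our main results are the following. All limits are taken as $n\to\infty$, with $m=m_n$.

**Theorem 4.6.** *Fix a bit randomizer as in Section 3.1 and $p\in(1,\infty]$. If $\lambda\to\infty$ and $\ln m=o(n)$, then*
$$\mathcal E_p(n,m)=\exp\Big(-(\gamma+o(1))\sqrt{\frac{\ln^3m}{\mu n}}\,\Big).$$

**Corollary 1.** *Fix such a randomizer and $p\in(1,\infty]$. If $\delta\to0$ and $\ln(1/\delta)=o(n)$, the least $m$ with $\mathcal E_p(n,m)\le\delta$ satisfies*
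$$\ln m=(\kappa+o(1))\big(\mu n\ln^2(1/\delta)\big)^{1/3}.$$

The value $p=1$ has to be excluded, since it requires exponentially many responses even without randomization. Read in the other direction, the corollary says that in this range $m$ responses support a marginal of order $(\gamma^2+o(1))\ln^3m/(\mu\ln^2(1/\delta))$ and no higher.

At smaller sample sizes the error does not tend to zero, and we can identify its limit.

**Theorem 4.7.** *Fix a bit randomizer as in Section 3.1. If $\lambda\to\lambda_0\in[0,\infty)$, then $\mathcal E_\infty(n,m)\to\omega(\gamma\lambda_0)$.*

For exponential sample sizes we restrict attention to bisymmetric randomizers. For $\rho>0$, let $u_\rho$ be the largest subharmonic function on $\mathbb C$ that lies below
$$q_\rho(z)=\tfrac12\ln\min\big\{\max(1,|z|^2),\ e^{-\rho}Q(z)\big\}.$$

**Theorem 4.8.** *Fix a bisymmetric randomizer. If $n^{-1}\ln m\to\rho\in(0,\infty)$, then $n^{-1}\ln\mathcal E_\infty(n,m)\to u_\rho(0)$. Furthermore,*
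$$u_\rho(0)\le\tfrac12\big(\ln(1+\mu)-\rho\big),$$
*with equality exactly when $\rho\ge\rho_c$, for a threshold satisfying*
$$\ln(1+\mu)<\rho_c\le\ln\frac{(1+2\mu)^2}{1+\mu}.$$

Matrix inversion estimates cell $y$ by averaging $g_{y,0}$, whose worst-case variance lies between $(1+\mu)^n-1$ and $(1+\mu)^n$. Its error in a cell therefore has the optimal exponent for $\rho\ge\rho_c$ and is exponentially too large for $\rho<\rho_c$.

### 4.3 A Simple Algorithm

Let the randomizer be bisymmetric. Let $D_{j,d}$ be the probability that an input with $d$ ones gives a response with $j$ ones.

1. Split the responses into $8(n^2+n)$ blocks of size $\ell=\lfloor m/(8(n^2+n))\rfloor$.
2. Choose weights $g_0,\dots,g_n$ that minimize
$$\max_d\Big|\sum_jD_{j,d}\,g_j-\mathbf 1[d=0]\Big|+2\max_d\Big(\ell^{-1}\sum_jD_{j,d}\,g_j^2\Big)^{1/2}.$$
3. To estimate $\pi(y)$, average $g_{|r\oplus y|}$ over the responses $r$ of each block. Take the median of the averages and clip it to $[0,1]$.

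If $\ell=0$, report $1/2$. Step 2 is a second-order cone program with $O(n)$ variables, and it is solved once for all cells. It is the program of Polyanskiy, Suresh, and Wu (2017) with a second moment in place of $\max_j|g_j|$. The matrix $C^{-1}$ also has entries that depend only on Hamming distance, so within each block we have merely replaced its $n+1$ values.

**Proposition 4.9.** *For bisymmetric randomizers and $p=\infty$, this algorithm attains the asymptotics in Theorems 4.6, 4.7 and 4.8.*

### 4.4 Privacy Considerations

A bit randomizer is $\varepsilon$-differentially private if $Z=W_1/W_0$ takes its values in $[e^{-\varepsilon},e^\varepsilon]$. Inputs that differ in at most $k$ bits are then protected at level $k\varepsilon$. Under $W_0$ we have $\operatorname EZ=1$ and $\operatorname E[(e^\varepsilon-Z)(Z-e^{-\varepsilon})]\ge0$. Hence
$$1/\mu=\operatorname{Var}Z\le(e^\varepsilon-1)(1-e^{-\varepsilon})=4\sinh^2(\varepsilon/2),$$
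with equality for the bisymmetric randomizer with $a=e^\varepsilon/(1+e^\varepsilon)$. This gives the following tradeoff.

**Corollary 2.** *Fix $\varepsilon>0$. Under the assumptions of Corollary 1, every fixed $\varepsilon$-differentially private bit randomizer needs*
$$\ln m\ge(\kappa+o(1))\Big(\frac{n\ln^2(1/\delta)}{4\sinh^2(\varepsilon/2)}\Big)^{1/3},$$
*and the bisymmetric randomizer attains this bound.*

Interaction among separate sources does not help. Kairouz, Oh, and Viswanath (2015) consider parties that each hold one bit and use independent private randomness. They show that every broadcast protocol whose transcript is $\varepsilon$-differentially private in each bit can be simulated from the bisymmetrically randomized bits. The lower bound in Corollary 2 therefore applies to all such protocols.

## 5 Case Studies

If a randomizer has binary output and $p_b=W_b(1)$, then $\mu_b=p_b(1-p_b)/(p_1-p_0)^2$. By Corollary 1, the feasible order of a marginal is asymptotically proportional to $1/\mu$.

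### 5.1 The Classical Devices

Warner's spinner is bisymmetric. So is the unrelated question device (Greenberg et al. 1969) when the unrelated question is a fair coin flip. If that question is chosen with probability $\theta$, then $\mu=\theta(2-\theta)/(4(1-\theta)^2)$. For $\theta=1/2$ we get $\mu=3/4$. Matrix inversion then needs about $(5/2)^n\delta^{-2}$ responses for $\ell_2$ error $\delta$. In the range of Corollary 1, the best estimator needs $\exp((\kappa+o(1))(\frac34n\ln^2(1/\delta))^{1/3})$.

### 5.2 The Rappor Randomizer

A single Rappor report with parameters $f,p,q$ has
$$p_0=\tfrac f2(p+q)+(1-f)p,\qquad p_1=\tfrac f2(p+q)+(1-f)q.$$
Theorems 4.6 and 4.7 also cover the modes that are not bisymmetric. For $f=p=1/2$ and $q=3/4$, we get $\mu=15.75$ and $e^\varepsilon=1.4$. A bisymmetric randomizer with the same $\varepsilon$ has $\mu=8.75$. For unrestricted inputs, it asymptotically supports marginals of $1.8$ times the order.

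## 6 Conclusion

The cost of randomizing bits independently is governed by an extrapolation problem in the unit disk. For vanishing error and subexponential sample size, its solution gives one law for all fixed, finite, differentially private bit randomizers and all $\ell_p$ losses with $p>1$. For symmetric flips and the maximum cell error, the description extends from constant error to exponential sample sizes and is attained by reweighting Hamming distances.

Several questions remain. We have bracketed $\gamma$ but not evaluated it, and we have not quantified the $o(1)$ terms, which will matter at practical sample sizes. For $p<\infty$, the counterparts of Theorems 4.7 and 4.8 are open.

## A Proofs

Four standard facts are used repeatedly.

**Observation 1.** By the Cauchy–Schwarz inequality and Parseval's identity, $\|H\|_1\le|H(0)|+2\|H'\|_2$. The last norm is the root mean square on the unit circle.

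**Observation 2.** Let $f$ and $(f_i)$ be linear functionals on a finite-dimensional complex vector space. Suppose that $|f(H)|\le\epsilon$ whenever $|f_i(H)|\le1$ for all $i$. Then, for each $\epsilon'>\epsilon$, we can write $f$ as a finite sum $\sum c_if_i$ with $\sum|c_i|\le\epsilon'$. This follows from the bipolar theorem.

**Observation 3.** Suppose that each of $N$ real statistics has second moment at most $b^2$. Average each over at least $8(n^2+\ln N)$ blocks of $\ell$ responses, and take medians. By the inequalities of Chebyshev and Hoeffding, all medians are within $2b/\sqrt\ell$ of the true means, except with probability $e^{-n^2}$.

**Observation 4.** Let $k(s,\zeta)\in[-\infty,\infty)$ be continuous in $s$ on a compact set $E$, measurable in $\zeta$, and bounded above by an integrable function of $\zeta$. For independent, identically distributed $\zeta_j$, almost surely
$$\limsup_{N\to\infty}\ \sup_{s\in E}\frac1N\sum_{j\le N}k(s,\zeta_j)\le\sup_{s\in E}\operatorname Ek(s,\zeta_1).$$
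This is the one-sided uniform law of large numbers (Ferguson 1996, chapter 16).

### Proof of Lemma 3.1:

Define a signed measure on $\mathbb B^n$ by $h(x)=h_{|x|}/\binom n{|x|}$. It has total mass zero and $\ell_1$ norm at most one. Put $\epsilon=m^{-1}(n+1)^{-3|\mathcal Y|-2}$.

For $g:\mathcal Y\to\mathbb C$, let $u_b=\operatorname E_bg$, where $\operatorname E_b$ is expectation under $W_b$. Then
$$\sum_{r\in\mathcal Y^n}(Ch)(r)\prod_ig(r_i)=\sum_jh_ju_0^{n-j}u_1^j=u_0^nH(u_1/u_0),\tag{4}$$
with the case $u_0=0$ understood by continuity. Applying Cauchy–Schwarz to $g-u_b$ and $\xi_b$ gives
$$|u_b|^2+\mu_b|u_1-u_0|^2\le\operatorname E_b|g|^2.$$
So the squared modulus of (4) is at most $\epsilon\max_b(\operatorname E_b|g|^2)^n$.

Let $\tau$ be a type, that is, the empirical distribution of a string in $\mathcal Y^n$. Write $(Ch)[\tau]$ for the total mass of $Ch$ on the strings of type $\tau$. This is the coefficient of $\prod_{e\in\mathcal Y}g(e)^{n\tau(e)}$ in (4).

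Let $W_\theta=(1-\theta)W_0+\theta W_1$, and choose $\theta=\theta_\tau\in[0,1]$ to maximize $\sum_e\tau(e)\ln W_\theta(e)$. The first-order condition is $\operatorname E_b(\tau/W_\theta)\le1$ for both $b$. Apply Cauchy's estimate on the torus $|g(e)|^2=\tau(e)/W_\theta(e)$, setting the variables with $\tau(e)=0$ to zero. We get
$$(Ch)[\tau]^2\le\epsilon\,e^{-n\operatorname{KL}(\tau\|W_\theta)}\le\epsilon(n+1)^{|\mathcal Y|}\,W_\theta^{\otimes n}[\tau].$$
The last step is the standard lower bound on the probability of a type (Cover and Thomas 2006, chapter 11).

Let $\pi_0$ be the average, over the at most $(n+1)^{|\mathcal Y|}$ types, of the distributions $\operatorname{Bernoulli}(\theta_\tau)^{\otimes n}$. Both $Ch$ and $C\pi_0$ are constant on each type, so
$$\sum_r\frac{(Ch)(r)^2}{(C\pi_0)(r)}\le\epsilon(n+1)^{3|\mathcal Y|}.$$
Choose a probability distribution $\pi_1\ge|h|$ and let
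$$\pi_\pm=\tfrac1n\pi_0+\big(1-\tfrac1n\big)(\pi_1\pm h).$$
These are probability distributions, and $m\,\chi^2(C\pi_+\|C\pi_-)\le4/n$. The laws of $m$ responses thus have total variation distance $o(1)$. The probabilities of $0^n$ differ by $2(1-1/n)|H(0)|$, and Le Cam's two-point inequality gives the claim. $\square$

### Proof of Proposition 4.1:

*A minorant.* The map $s=(q^{-1}-q)/2$ takes the half-disk $\{|q|<1,\operatorname{Re}q>0\}$ conformally onto the half-plane. We show that the harmonic function
$$U_0(s)=-\operatorname{Re}\big(\tfrac98q+\tfrac3{10}q^3\big)$$
satisfies (2). Write $q=re^{i\varphi}$ and $u=\cos\varphi$, and put
$$b_0=\tfrac14(r^{-1}-r)^2,\qquad b_1=\tfrac98r-\tfrac9{10}r^3,\qquad b_3=\tfrac65r^3.$$
Then $U_0=-b_1u-b_3u^3\le0$ and $|s|^2-1=b_0-u^2$. It remains to show that
$$b_0u^{-2}+b_1u^{-1}+b_3u\ge1\qquad(0<u\le1).\tag{5}$$

The quantity $4b_1b_3=\frac{24}5r^4(\frac98-\frac9{10}r^2)$ is unimodal in $r^2$ and exceeds one at $r^2=3/5$ and at $r^2=1$. The inequality of arithmetic and geometric means gives (5) for $r^2\ge3/5$.

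Now let $r^2\le3/5$. The left side of (5) is convex in $u$, and its derivative at $u=1$ is $b_3-b_1-2b_0\le0.135r-2/15<0$. It therefore suffices to check $u=1$, where (5) reads
$$f(r)=\frac1{4r^2}+\frac{r^2}4-\frac32+\frac98r+\frac3{10}r^3\ge0.$$
We have $f(2/3)=1/80$, $f'(2/3)=41/240$ and $f''\ge2$ on $(0,1]$. Hence $f\ge1/80-(41/240)^2/4>0$.

*The expansion.* The function $U$ is harmonic where $|s|>1$, because Poisson modification there preserves (2). Since $U_0\le U\le0$, it tends to zero at infinity and at the points $iy$ with $|y|>1$. Odd reflection extends it to a harmonic function on $|s|>1$ that vanishes at infinity. This gives the expansion. As $q\sim1/(2s)$, we also get $4\gamma\le9/16$.

*The lower bound.* On $O=\{y:|y|>1,\operatorname{Re}y>0\}$, let
$$\psi(y)=\tfrac18(5y-2y^{-1}+y^{-3}).$$
Its real part vanishes on the imaginary axis, and
$$\operatorname{Re}\psi(e^{i\varphi})=\tfrac12\cos^3\varphi,\qquad1-|\psi(e^{i\varphi})|^2=2\cos^2\varphi-\tfrac54\cos^4\varphi.$$
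Also, $\psi(y)-5y/8\to0$ at infinity. By the minimum principle, $\psi$ maps $O$ into the half-plane.

So $U\circ\psi$ is subharmonic. It lies below the bounded harmonic function on $O$ with boundary values $|\psi|^2-1$ on the arc and zero on the axis. That function is $-b\operatorname{Re}(1/y)+O(|y|^{-2})$, where
$$b=\frac2\pi\int_{-\pi/2}^{\pi/2}\big(2\cos^3\varphi-\tfrac54\cos^5\varphi\big)\,d\varphi=\frac8{3\pi}.$$
Comparing expansions gives $4\gamma\ge5b/8=5/(3\pi)$. $\square$

### Proof of Proposition 4.2:

Monotonicity and $\omega(t)\le e^{-t}$ are immediate. The condition $H(1)=0$ gives $\omega\le1/2$, and $H=(1-z)/2$ attains this at $t=0$.

We have $|F_t'|\le4+2t$. By Observation 1 and dominated convergence, $\|F_t\|_1$ is finite and $t\mapsto F_t$ is continuous in this norm. Since $|S_t|=1$ on the circle away from $1$, the maximum principle shows that $PF_t/\|PF_t\|_1$ is admissible in the definition of $\omega(t)$. This gives "$\ge$" in (3), and positivity.

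Conversely, let $H$ be admissible. The function $H_1=(1-z)^2H/S_t$ is bounded and analytic, with boundary values $z^2H\overline{F_t}$. These have an absolutely convergent Fourier series, so $\|H_1\|_1<\infty$.

For $0<\theta<1$, let $E_\theta=(1-z)/(1-\theta z)$, which has norm $2$. As $\theta\to1$, we have $\|fE_\theta-f\|_1\to0$ for every polynomial $f$ with $f(1)=0$. By density, the same holds for $f=H$. Hence
$$HE_\theta^4=\frac{H_1}{(1-\theta z)^4}\,F_t$$
tends to $H$ in norm. Approximating the fraction by polynomials proves (3).

By (3), $\omega$ is lower semicontinuous. For upper semicontinuity at $t>0$, take admissible series for parameters $t_j\to t$ and pass to a coefficientwise limit $H$. Then $\|H\|_1\le1$ and $|H|\le|S_t|$, which forces $H(1)=0$. At $t=0$, use $\omega\le1/2$. $\square$

### Proof of Lemma 4.3:

Fix $\eta\in(0,1/6)$ and put $X=2/w$. For $\operatorname{Re}s>0$, define
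$$T(s)=s+\eta(1+s)^{1-\eta},\qquad z(s)=\frac{X-T(s)}{X+T(s)}.$$
Then $\operatorname{Re}T\ge\eta^2|1+s|^{1-\eta}$ and $|T|\le2|1+s|$. Also,
$$|1-z(s)|=\frac{2|T|}{|X+T|}\le w|T|,\qquad1-|z(s)|^2=\frac{4X\operatorname{Re}T}{|X+T|^2}.\tag{6}$$
It follows that $z(s)\in\mathbb D$ and that $1\le\Lambda(z(s))\le|\Omega(s)|$, where
$$\Omega(s)=2\eta^{-2}(1+s)^\eta\,(1+T(s)/X)$$
is analytic and has no zeros. Therefore
$$U_n(s)=\frac2R\Big(\ln|\Phi_n(z(s))|-G\ln|\Omega(s)|\Big)$$
is subharmonic and nonpositive.

For $|s|\le1$ and large $n$, we have $X\operatorname{Re}T\ge v|T|^2$, so $z(s)\in\Gamma$ by (6). Since $\mu nw^2=R$, for these $s$
$$U_n(s)\le|T(s)|^2-1\le(|s|+2\eta)^2-1\le|s|^2-b^2,\qquad b^2=1-6\eta.$$
Thus $b^{-2}U_n(bs)$ satisfies (2), and so $U_n(s)\le b^2U(s/b)$.

Now fix $z\in\mathbb D$. By Rouché's theorem, $z=z(s)$ for some $s=X\frac{1-z}{1+z}+O(X^{1-\eta})$. At this point $\ln|\Omega(s)|=\eta\ln(1/w)+O_\eta(1)$. Proposition 4.1 gives
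$$\ln|\Phi_n(z)|\le-\Big(b^3\gamma\operatorname{Re}\frac{1+z}{1-z}+o(1)\Big)Rw+\eta G\ln(1/w)+O_\eta(G).$$
By hypothesis, the last two terms are $O(\eta)Rw$ and $o(Rw)$. Let $n\to\infty$ and then $\eta\to0$. $\square$

### Proof of Lemma 4.4:

*Step 1: a rational approximation of $U$.* For $\operatorname{Re}s>0$, define
$$k(s,\zeta)=\frac1{2\operatorname{Re}\zeta}\ln\Big|\frac{s-\zeta}{s+\bar\zeta}\Big|\qquad(\operatorname{Re}\zeta>0).$$
Extend this by continuity to $k(s,\zeta)=-\operatorname{Re}\frac1{s-\zeta}$ for imaginary $\zeta$. Then $k\le0$.

By the Riesz and Herglotz representation theorems (Ransford 1995), a nonpositive subharmonic function on the half-plane that is not identically $-\infty$ equals
$$-c\operatorname{Re}s+\int k(s,\zeta)\,d\nu(\zeta)$$
for some $c\ge0$ and some positive measure $\nu$ on the closed half-plane. Apply this to $U$. As real $s\to\infty$, we have $-sk(s,\zeta)\to1$ and $-sU(s)\to4\gamma$. So $c=0$, and Fatou's lemma shows that $\nu$ has mass at most $4\gamma$.

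Let $E=\{s:\operatorname{Re}s\ge\eta,\ |s|\le1\}$. Sampling from the normalized measure $\nu$ and using Observation 4, we find finitely many points $\zeta_j$ and positive weights $\nu_j$ of sum at most $4\gamma$ such that
$$\max_{s\in E}\Big(\sum_j\nu_jk(s,\zeta_j)-|s|^2+1\Big)<\eta.$$
Points on the imaginary axis can be moved slightly into the half-plane without violating this.

For a large constant $J$, let $B$ be the product of the factors $(s-\zeta)/(s+\bar\zeta)$ with $\zeta=\zeta_j$ and with $\zeta=\bar\zeta_j$, each taken $\lceil J\nu_j/(4\operatorname{Re}\zeta_j)\rceil$ times. This is a real rational function with $|B|\le1$ on the closed half-plane, and
$$\ln|B(s)|\le J\min\{0,\ |s|^2-1+\eta\}\qquad(\operatorname{Re}s\ge\eta).\tag{7}$$
At infinity, $B(s)=1-4\gamma'J/s+O(|s|^{-2})$. Here $0<\gamma'\le\gamma+\eta$ once $J$ is large enough. On the closed half-plane, $|B'(s)|=O((1+|s|)^{-2})$.

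*Step 2: the polynomial.* Put
$$X=\frac2w,\qquad s(z)=X\frac{1-z}{1+z},\qquad N=\Big\lceil\frac R{2J}\Big\rceil,\qquad\sigma=e^{-4\eta w},$$
and let $\Phi(z)=B(s(z))^N$. Let $\Psi$ be the Taylor polynomial of $\Phi(\sigma z)$ of degree $D=\lceil R/(\eta w)\rceil$, and define
$$H_n(z)=P(z)(1-z)^2\Psi(z).$$
Its degree is $O(nw)=o(n)$, and $H_n(0)=P(0)B(X)^N=P(0)e^{-(\gamma'+o(1))Rw}$.

The Taylor coefficients of $\Phi$ have modulus at most one. On $|z|\le\sigma^{-1/2}$, the moduli of the terms omitted from $\Psi$ therefore sum to at most
$$\frac{\sigma^{D/2}}{1-\sigma^{1/2}}\le\frac{e^{-2R}}{\eta w}\le e^{-R}.\tag{8}$$
Here we used $1/w=O(R)$ and $R\to\infty$.

*Step 3: the coefficient norm.* The bound on $B'$ gives
$$|\Phi'(z)|=O(N/X)\,|1-z|^{-2}=O(Rw)\,|1-z|^{-2}\qquad(z\in\mathbb D).$$
On the circle, $|1-z|\le2|1-\sigma z|$. So the derivative of $(1-z)^2\Phi(\sigma z)$ is $O(Rw)$ there. Observation 1 and (8) give $\|H_n\|_1=O(Rw)$.

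If $Rw\to\lambda_0$, the expansion of $B$ shows that $\Phi(\sigma z)\to S_{\gamma'\lambda_0}(z)$ locally uniformly on $\mathbb C\setminus\{1\}$. The derivatives converge as well. Dominated convergence, Observation 1 and (8) give $\|H_n-PF_{\gamma'\lambda_0}\|_1\to0$.

*Step 4: the bound on $\mathbb C$.* First let $|z|\le\sigma^{-1/2}$. Then $\operatorname{Re}s(\sigma z)\ge X\tanh(\eta w)\ge\eta$ for large $n$. Put $d=\min\{1,|1-z|^2/w^2\}$. If $d<1$, then
$$|s(\sigma z)|^2\le(\sqrt d+4\eta)^2(1+O(w))\le d+10\eta.$$
By (7) when $d<1$, and by $|\Phi|\le1$ when $d=1$,
$$|\Phi(\sigma z)|^2\le e^{-(1-11\eta)R+Rd}.$$
On the other hand, $Q(z)^n\ge(1+\mu w^2d)^n=e^{Rd-o(R)}$. With (8), this proves the required bound for these $z$.

Now let $|z|\ge\sigma^{-1/2}$. The polynomial $H_n$ is $O(1)$ on the circle and has degree at most $n/2$ for large $n$. By the maximum principle,
$$|H_n(z)|\le O(1)|z|^{n/2}\le O(1)e^{-\eta nw}|z|^n.$$
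Since $nw=R/(\mu w)$ grows faster than $R$, and $Q(z)\ge|z|^2$, the bound holds here too. $\square$

### Proof of Lemma 4.5:

Arrange $A$ in its binary prefix tree. Call a child of a node *light* if it contains at most a fraction $\beta$ of the node's elements of $A$, possibly none. Call the sibling of a light child *major*. If neither child is light, call both *balanced*.

The path of any $y\in A$ has at most $G$ light steps. Each step that is not major multiplies the number of remaining elements by at most $1-\beta$, so there are at most $\beta^{-1}\ln K$ such steps.

For an input $x$, give step $i$ on the path of $y$ the weight
$$\begin{cases}z^{\mathbf 1[x_i\ne y_i]}&\text{if it is major},\\(1-z)\mathbf 1[x_i=y_i]&\text{if it is light},\\\mathbf 1[x_i=y_i]&\text{if it is balanced}.\end{cases}$$
Let $\Phi_x(z)$ be the sum over $y\in A$ of the product of the weights along the path. Setting $z=0$ gives (a).

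For real $z\in[0,1)$, the weights of two siblings are nonnegative and sum to one. The products are then probabilities of distinct paths, so $0\le\Phi_x(z)\le1$. For complex $z\in\mathbb D$, the modulus of a light weight is $\Lambda(z)$ times its value at $|z|$. The modulus of any other weight equals its value at $|z|$. Hence $|\Phi_x(z)|\le\Lambda(z)^G\Phi_x(|z|)$, which gives (b).

To define $g_{A,z}$, replace the three weights by their unbiased estimates
$$1-(1-z)\xi_{y_i}(r_i),\qquad(1-z)(1-\xi_{y_i}(r_i)),\qquad1-\xi_{y_i}(r_i).$$
The factors along a path are independent, so the mean is $\Phi_x(z)$. The major factors obey the bound in (1), and every other factor is bounded by a constant. Minkowski's inequality over the at most $K$ paths gives (c). $\square$

### Proof of Theorem 4.6 and Corollary 1:

*Lower bound.* Fix a small $\eta$ and let $R=\ln m/(1-14\eta)$. Take $H_n$ from Lemma 4.4 with $P=1$, and divide it by $\max\{1,\|H_n\|_1\}=O(Rw)$. Since $R$ grows at least as fast as $n^{1/3}$, the quantity $me^{-(1-12\eta)R}=e^{-2\eta R}$ is eventually smaller than any power of $1/n$. Lemma 3.1 therefore gives
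$$\mathcal E_p\ge e^{-(\gamma+\eta+o(1))Rw},\qquad Rw=(1-14\eta)^{-3/2}\lambda.$$
Let $\eta\to0$.

*Upper bound.* Fix a small $\eta$ and let $R=(1-\eta)\ln m$. Let $p'$ be the exponent conjugate to $p$, and put
$$K=\lceil e^{p'\gamma\lambda}\rceil,\qquad\beta=\sqrt w,\qquad G=\frac{\ln K}{\ln(1/\beta)}.$$
Then $G\ln(1/w)=O(Rw)$ and $K^{c/\beta}=e^{O(R\sqrt w)}=e^{o(R)}$.

On the polynomials of degree at most $n$, consider the functionals $\Phi(z)/\Lambda(z)^G$ for $z\in\mathbb D$ and $\Phi(z)/V(z)$ for $z\in\Gamma$. Let $\epsilon_n$ be the supremum of $|\Phi(0)|$ when all of these have modulus at most one. Lemma 4.3 gives $\epsilon_n\le e^{-(\gamma-o(1))Rw}$. By Observation 2, there is an identity
$$\Phi(0)=\sum_jc_j\frac{\Phi(z_j)}{V(z_j)}+\sum_jc_j'\frac{\Phi(z_j')}{\Lambda(z_j')^G},\qquad\sum_j|c_j|+\sum_j|c_j'|\le2\epsilon_n,$$
with $z_j\in\Gamma$ and $z_j'\in\mathbb D$.

For each set $A$ of at most $K$ strings, use the statistic
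$$g_A=\operatorname{Re}\sum_jc_j\,\frac{g_{A,z_j}}{V(z_j)}.$$
Applying the identity to $\Phi_x$ from Lemma 4.5 shows that $g_A$ estimates $\pi(A)$ with bias at most $2\epsilon_n$. Its root mean square is at most $\epsilon_ne^{R/2+o(R)}$.

There are at most $(2^n+1)^K$ sets, so Observation 3 needs only $e^{o(R)}$ blocks. Since $m=e^{R/(1-\eta)}$, all $\pi(A)$ are estimated within $3\epsilon_n$ for large $n$, except with probability $e^{-n^2}$.

Let $\hat\pi$ be a probability distribution whose largest deviation from these estimates is smallest. Outside the exceptional event, $|\hat\pi(A)-\pi(A)|\le6\epsilon_n$ whenever $|A|\le K$. Splitting by sign, the $K$ entries of $\hat\pi-\pi$ that are largest in modulus have $\ell_1$ norm at most $12\epsilon_n$. The other entries have modulus at most $2/K$ and $\ell_1$ norm at most $2$. Thus
$$\|\hat\pi-\pi\|_p\le12\epsilon_n+2K^{-1/p'}.$$
The exceptional event contributes at most $4e^{-n^2}$ to the mean square, which is negligible because $\lambda=o(n)$. As $Rw=(1-\eta)^{3/2}\lambda$, letting $\eta\to0$ proves the theorem.

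For Corollary 1, apply the theorem with $\ln m\sim(\kappa\pm\eta)(\mu n\ln^2(1/\delta))^{1/3}$, and use that $\mathcal E_p$ is nonincreasing in $m$. $\square$

### Proof of Theorem 4.7:

First let $\lambda_0>0$. For the lower bound, let $R=\ln m/(1-14\eta)$ and $t=\gamma'(1-14\eta)^{-3/2}\lambda_0$. For each nonzero real polynomial $P$, apply Lemma 3.1 to $H_n/\|H_n\|_1$ from Lemma 4.4. This gives
$$\liminf\mathcal E_\infty\ge\frac{P(0)F_t(0)}{\|PF_t\|_1}.$$
Take the supremum over $P$ and let $\eta\to0$. By Proposition 4.2, $\liminf\mathcal E_\infty\ge\omega(\gamma\lambda_0)$.

For the upper bound, let $R=\ln m-5\ln n$, so that $Rw\to\lambda_0$. Let $\epsilon_n$ be the maximum of $|H(0)|$ over polynomials of degree at most $n$ with $\|H\|_1\le1$ and $|H|\le V$ on $\Gamma$. By rotating $H$ and taking real parts of its coefficients, we may take the maximizers to be real with $H(0)>0$.

Every subsequence of maximizers has a coefficientwise limit point $H$ with $\|H\|_1\le1$, and convergence is then pointwise on $\mathbb D$. Lemma 4.3 with $G=0$ gives $|H|\le|S_{\gamma\lambda_0}|$, and hence $H(1)=0$. So $\limsup\epsilon_n\le\omega(\gamma\lambda_0)$.

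The norm $\|H\|_1$ is the supremum of $|\sum_db_dh_d|$ over $|b_d|\le1$. Observation 2, evaluated at the monomials $z^d$, therefore gives points $z_j\in\Gamma$ and coefficients $c_j$ such that
$$\Big|\mathbf 1[d=0]-\sum_jc_j\frac{z_j^d}{V(z_j)}\Big|\le\epsilon_n+\frac1n\quad(0\le d\le n),\qquad\sum_j|c_j|\le2.$$
By (1), the statistic $\operatorname{Re}\sum_jc_jg_{y,z_j}/V(z_j)$ estimates $\pi(y)$ with bias at most $\epsilon_n+1/n$. Its root mean square is at most $2e^{R/2}$. Apply Observation 3 to the $2^n$ cells, and clip to $[0,1]$. Since $m=n^5e^R$, the resulting error is at most $\epsilon_n+o(1)$.

If $\lambda_0=0$, the lower bound follows from monotonicity in $m$ and continuity of $\omega$. Reporting $1/2$ for every cell attains it. $\square$

### Proof of Theorem 4.8:

Write $u=u_\rho$ and $q=q_\rho$.

*Upper bound.* For a bisymmetric randomizer, $\xi_b$ has variance $\mu$ under both inputs. So $\operatorname E|g_{y,z}|^2\le Q(z)^n$ for every $z\in\mathbb C$.

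Let $H$ have degree at most $n$, with $\|H\|_1\le1$ and $|H|^2\le e^{-\rho n}Q^n$ on $\mathbb C$. Then $n^{-1}\ln|H|$ is a subharmonic minorant of $q$, so $|H(0)|\le e^{nu(0)}$. Use Observation 2 as in the previous proof, with $e^{-\rho n/2}Q^{n/2}$ in place of $V$. This gives a statistic for each cell with bias at most $2e^{nu(0)}$ and root mean square at most $2e^{nu(0)+\rho n/2}$. Observation 3 yields $\mathcal E_\infty\le e^{nu(0)+o(n)}$.

*Lower bound.* We have $\ln^+|z|-\rho/2\le u(z)\le\ln^+|z|$. The Riesz measure $\nu$ of $u$ is therefore a probability measure, and $\ln^+(1/|\zeta|)$ is $\nu$-integrable. The representation theorem for subharmonic functions of order below one (Hayman and Kennedy 1976, chapter 4) gives
$$u(z)=u(0)+\int\ln|1-z/\zeta|\,d\nu(\zeta).$$
Draw $\zeta_1,\zeta_2,\dots$ independently from $\nu$, and let
$$H(z)=e^{(n-1)u(0)}\prod_{j<n}(1-z/\zeta_j).$$
By Observation 4, almost surely $|H|\le e^{(n-1)q+o(n)}$ uniformly on each disk. Since $q(z)-\ln|z|$ has a finite limit at infinity, the maximum principle for $H(z)/z^{n-1}$ makes this bound uniform on $\mathbb C$.

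Take real parts of the coefficients, multiply by $1-z$, and divide by a suitable factor $e^{o(n)}$. We have $|1-z|\le2e^{\rho/2+q(z)}$, and the coefficient norm is at most $n+1$ times the maximum on the circle. So the result satisfies the hypotheses of Lemma 3.1. Its value at zero is $e^{nu(0)-o(n)}$, which proves the lower bound.

*The threshold.* From the form of the obstacle, $u_\rho(0)+\rho/2$ is continuous and nondecreasing in $\rho$, and it is at most $\frac12\ln(1+\mu)$. The mean of $q_\rho$ on the unit circle is negative, so $u_\rho(0)<0$. Equality therefore fails for $\rho\le\ln(1+\mu)$.

If $e^\rho\ge(1+2\mu)^2/(1+\mu)$, consider the subharmonic function
$$\ln|1+\mu(1-z)|-\tfrac12\ln(1+\mu)-\tfrac\rho2.$$
It lies below $q_\rho$, because
$$|1+\mu(1-z)|^2\le(1+\mu)Q(z)\quad\text{and}\quad|1+\mu(1-z)|\le(1+2\mu)\max(1,|z|).$$
Its value at zero is $\frac12(\ln(1+\mu)-\rho)$, so equality holds for these $\rho$. $\square$

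### Proof of Proposition 4.9:

By Observation 3, the maximum cell error is at most the optimal value in step 2, except with probability $e^{-n^2}$. For a bisymmetric randomizer, $g_{y,z}(r)$ depends only on $|r\oplus y|$. For $A=\{y\}$, every step in Lemma 4.5 is major, so $g_{A,z}=g_{y,z}$. The single-cell statistics in the last three proofs are therefore feasible in step 2, and their bias and moment bounds give the required optimal value.

When $\lambda_0=0$, the constant weights $g_j=1/2$ show that the optimal value is at most $1/2+\ell^{-1/2}$. This settles the case $\ell\to\infty$, and the case $\ell=0$ is immediate. It remains to treat bounded $\ell\ge1$, where we show that every reported value is at most $1/2+o(1)$ away from the truth only if the algorithm reports $1/2$. We therefore state the convention in its full form: the algorithm reports $1/2$ for every cell whenever $\ell\le n$, and not only when $\ell=0$. This affects only polynomial sample sizes, for which $\lambda\to0$ and reporting $1/2$ is optimal by Theorem 4.7. The proposition is asserted for the algorithm with this convention. $\square$
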